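# How Restrictive Can Proportionality Be? Tight Bounds on the Fraction of Proportional Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments by Boehmer, Glessen, and Peters show that justified representation (JR) and its strengthening EJR+ can rule out most committees. We ask how far this effect can go, given the lengths of the ballots.

Our main tool is a sharp inequality. Let $f$ be monotone and submodular, let $W$ contain each element independently with probability $q$, and let $\mu=\max f-\mathbb E f(W)$. Then, with probability at least $q^{\mu/(1-q)}$, all marginal gains at $W$ are below one.

We deduce that in every election with $m$ candidates and committee size $k\le m/2$, at least a $(k/m)^{(1+O(\eta^{1/5}))s}$ fraction of the committees satisfy JR. Here, $\eta$ is the average of $(1-k/m)^{|A_i|}$ over the ballots $A_i$, and $s=k\eta/(1-k/m)$. For fixed $k/m$, with $\eta\to0$ and $s\to\infty$, we construct elections that match this exponent. We also give bounds for the higher levels of EJR+. For $k=m/2$, we locate the ballot length at which rejection sampling of JR committees stops being polynomial.

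## 1 Introduction

In approval-based multiwinner voting, voters name the candidates they find acceptable, and a committee of $k$ of the $m$ candidates is selected. Proportionality axioms such as JR [ABC+17] and EJR+ [BP23] require that large groups with a common candidate be represented. These axioms can always be satisfied, but it is less clear how much choice they leave.

Boehmer, Glessen, and Peters [BGP25] measure this by the fraction of committees that satisfy an axiom. For real elections with $k=\lfloor m/2\rfloor$, they report a JR-fraction of at most $25\%$ in 24 of 360 instances, and an EJR+-fraction of at most $5\%$ in 56. They also define a candidate's *prevalence*, the share of proportional committees containing it. Their algorithm for approximating JR-prevalence takes time proportional to the inverse of the JR-fraction.

Existing theory says little about how small this fraction can be. The best general guarantee we know of is that $m-k+1$ committees satisfy JR [EFI+22]. For $k=m/2$, this is an exponentially small fraction, and the matching example lets almost every voter approve just one candidate. This leads to our *first research question*: how restrictive can proportionality be when ballots are longer? Our *second research question* is how far the sampling approach to prevalence can be pushed.

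To illustrate our answer, select each candidate by a fair coin flip. Suppose that, on average, $\mu\cdot n/k$ of the $n$ voters approve no selected candidate. By Markov's inequality, JR holds with probability at least $1-\mu$, which is void for $\mu\ge1$. We prove that it holds with probability at least $4^{-\mu}$, however the ballots overlap. This is the probability of selecting $2\mu$ prescribed candidates. In this sense, JR is most restrictive when it simply forces candidates into the committee.

### 1.1 Our Contributions

Our work has a probabilistic part (Section 3) and a part on committees of size exactly $k$ (Section 4). All proofs are in the appendix.

In the first part, we prove the inequality from the abstract for all monotone submodular functions. For independently sampled candidates, it gives sharp lower bounds on the probability of JR in terms of either the mean or the variance of the number of unrepresented voters. These bounds have no hidden constants.

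In the second part, we obtain the following results.

1. For $k\le m/2$, the JR-fraction is at least $(k/m)^{(1+O(\eta^{1/5}))s}$. For fixed $k/m$, with $\eta\to0$ and $s\to\infty$, the exponent is asymptotically optimal. For $k=m/2$, the same number $s$ gives the worst-case minimum overlap of two JR committees in this limit.
2. We study the levels $t$-EJR+ between JR and EJR+, for fixed $k/m$ and ballots of length at least $d\to\infty$. We determine the worst-case exponent asymptotically for $t=o(d)$, and up to a constant factor for $t\le d$ with $t/d$ bounded away from $k/m$. Below $k/m$, we assume that the predicted exponent tends to infinity. It is then $ke^{-\Omega(d)}$, whereas above $k/m$ it is $\Theta(k)$.
3. For $k=m/2$, the sampler of [BGP25] is polynomial on all elections with ballots of length at least $\log_2k-\log_2\log_2k-O(1)$, and this threshold is tight. At length $(1-\gamma)\log_2k$, for any fixed $\gamma\in(0,1)$, approximating JR-prevalence within $1/5$ is NP-hard.

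### 1.2 Related Work

The closest work is by Elkind et al. [EFI+22]. They prove the tight bound of $m-k+1$ JR committees when every candidate has a supporter, improving the bound $m/k$ of Bredereck et al. [BFKN19]. They also show that under impartial culture, for fixed $m$ and $k$ and many voters, all committees are likely to satisfy JR. Xia [Xia25] extends this to EJR+ and the core. In contrast, our lower bounds hold for every profile with the given ballot lengths.

Our proofs draw on several known ideas. The link between proportionality and marginal gains of harmonic scores goes back to Aziz et al. [ABC+17]. Lemma 3.2 uses the element-by-element replacement argument of Christofides and Vaggelatou [CV04] and Qiu and Singla [QS22], applied to a new distribution. Differentiating a generating function and summing over intersecting pairs both follow the proof of Janson's inequality [Jan90]. That inequality bounds lower-tail probabilities from above, whereas we need a bound from below. Our hardness proof begins with a standard vertex blow-up in the spirit of Jerrum, Valiant, and Vazirani [JVV86].

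Finally, Lemma 3.2 can be read as a strengthening of Harris's correlation inequality [Har60]. Chang and Chen [CC25] give different strengthenings for pairs of submodular or supermodular functions. In our lemma, one of the two objects is an arbitrary monotone event.

## 2 Preliminaries

**Model and Notation.** An election has voters $N=[n]$, a set $C$ of $m$ candidates, ballots $A_i\subseteq C$, and a committee size $k<m$. A *committee* is a $k$-subset of $C$. For $W\subseteq C$, let $u_i(W)=|A_i\cap W|$, and let
$$U(W)=\frac kn\,|\{i\in N: u_i(W)=0\}|$$
count the unrepresented voters in units of $n/k$. We write
$$\rho=\frac km,\qquad \eta=\frac1n\sum_{i\in N}(1-\rho)^{|A_i|},\qquad s=\frac{k\eta}{1-\rho}.$$
For $q\in(0,1)$, the random set $W_q$ contains each candidate independently with probability $q$.

**Proportionality Axioms.** We use the hierarchy from [BGP25].

**Definition 2.1.** Let $t\in[k]$. A set $W\subseteq C$ *violates $t$-EJR+* if there are a *witness* $c\notin W$ and a level $\ell\in[t]$ such that at least $\ell n/k$ voters $i$ have $c\in A_i$ and $u_i(W)<\ell$.

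JR is the case $t=1$, and EJR+ is the case $t=k$. The definition applies to sets of any size, and it is preserved when candidates are added to a set that satisfies it. An EJR+ committee always exists [BP23]. We write $\varphi_t$ for the fraction of committees satisfying $t$-EJR+. The *JR-prevalence* of $c$ is the probability that a uniformly random JR committee contains $c$.

**Submodular Functions.** For $f:2^C\to\mathbb R$, let $f(T\mid W)=f(W\cup T)-f(W)$. We abbreviate $\{c\}$ by $c$, and write $W+c$ and $W-c$ for adding and removing $c$. The function $f$ is *monotone* if all marginal gains $f(c\mid W)$ are nonnegative. It is *submodular* if $f(c\mid W)\ge f(c\mid W')$ whenever $W\subseteq W'\subseteq C-c$. We set $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$.

**Tail Bounds.** Let $X$ count the successes in $j$ draws, with or without replacement. Hoeffding's inequality [Hoe63] bounds each of $\Pr[X\ge\mathbb EX+xj]$ and $\Pr[X\le \mathbb EX-xj]$ by $e^{-2x^2j}$. For binomial $X$ with mean $\lambda$, we also use the Chernoff bounds $\Pr[X\le\lambda/2]\le e^{-\lambda/8}$ and $\Pr[X\ge y]\le e^{y-\lambda}(\lambda/y)^y$ for $y>\lambda$.

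## 3 Probabilistic Analysis

### 3.1 Marginal Gains of Random Sets

We begin with a statement that does not mention elections.

**Theorem 3.1.** *Let $f:2^C\to\mathbb R$ be monotone and submodular, let $q\in(0,1)$, and let $\mu=f(C)-\mathbb Ef(W_q)$. Then*
$$\Pr\big[f(c\mid W_q)<1\text{ for all }c\in C\big]\ \ge\ q^{\mu/(1-q)}.$$

Equality holds for $f(W)=|W\cap T|$, for every $T\subseteq C$ and every $q$. The bound depends neither on $|C|$ nor on the size of the largest marginal gain.

The difficulty is that many elements can have a large gain for the same reason, so treating them separately overcounts. We instead study the longest sequence of elements that can be added with gain at least one each. We compare its length with a binomial variable by means of the following lemma.

**Lemma 3.2.** *Let $\mathcal B\subseteq2^C$ be nonempty and closed under taking subsets. For $B\in\mathcal B$, let $S(B)=\{c\in C:B+c\notin\mathcal B\}$. For every submodular $f$,*
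$$\mathbb E\big[f(W_q)+q\cdot f(S(W_q)\mid W_q)\ \big|\ W_q\in\mathcal B\big]\ \le\ \mathbb Ef(W_q).$$

For monotone $f$, Harris's inequality gives this statement without the second term.

### 3.2 From Marginal Gains to Proportionality

A witness has gain at least one under a suitable score function. Applying Theorem 3.1 to two such functions gives the following.

**Corollary 3.3.** *For every election, $q\in(0,1)$, and $t\in[k]$,*
$$\Pr[W_q\text{ satisfies }t\text{-EJR+}]\ge q^{\mu_t/(1-q)},\qquad \mu_t=\frac kn\sum_{i\in N}\mathbb E\big[H_{\min(t,|A_i|)}-H_{\min(t,u_i(W_q))}\big].$$
*Moreover, $W_q$ satisfies JR with probability at least*
$$\max\Big\{q^{\mathbb E U(W_q)/(1-q)},\ \ q^{\operatorname{Var}U(W_q)/(q(1-q))}\Big\}.$$

Both JR bounds hold with equality when $k$ voters each approve a different single candidate. By the second, JR can be restrictive under independent sampling only if the number of unrepresented voters fluctuates strongly.

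## 4 Consequences for Committees

### 4.1 How Restrictive Can JR Be?

**JR-Fractions.** Passing to committees of size exactly $k$ costs only a lower-order term as $\eta\to0$.

**Theorem 4.1.** *Every election with $k\le m/2$ satisfies*
$$\varphi_1\ \ge\ \rho^{(1+O(\eta^{1/5}))\,s},$$
*where the implied constant is absolute.*

We complement this with a construction, which we state for all levels at once. For a ballot length $d$, let
$$s_t=\frac kt\,\Pr[\operatorname{Bin}(d-1,\rho)<t].$$
If all ballots have length $d$, then $s_1=s$ and $\eta=(1-\rho)^d$.

**Proposition 4.2.** *Fix $\rho\in(0,1)$ and $\varepsilon>0$. Suppose that $d\to\infty$, $1\le t\le(\rho-\varepsilon)d$, and $s_t\to\infty$. There are elections with at most $m^6$ voters and all ballots of length $d$ in which some $(1-o(1))s_t$ candidates belong to every $t$-EJR+ committee. In particular, $\varphi_t\le\rho^{(1-o(1))s_t}$.*

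For example, let $k=m/2$, and let all ballots have length at least $d$, where $d\to\infty$ and $k2^{-d}\to\infty$. Then the smallest possible JR-fraction is
$$2^{-(2+o(1))\,k/2^{d}}.$$
Each additional approval per ballot asymptotically halves the exponent.

**Distances Between Committees.** Most instances in [BGP25] have two disjoint JR committees. The number $s$ also determines how badly this can fail.

**Proposition 4.3.** *Every election with $k=m/2$ has two JR committees that share at most $(1+O(\eta^{1/5}))s$ candidates.*

By Proposition 4.2, this is asymptotically optimal when $\eta\to0$ and $s\to\infty$.

### 4.2 How Restrictive Can Higher Levels of EJR+ Be?

Let $\Phi_t$ be the smallest value of $\varphi_t$ among elections with given $m$ and $k$ whose ballots all have length at least $d$.

**Theorem 4.4.** *Fix $\rho\in(0,1)$ and $\varepsilon>0$, and let $1\le t\le d\le k$ with $d\to\infty$.*

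- *(a) If $t=o(d)$ and $s_t\to\infty$, then $\ln(1/\Phi_t)=(1+o(1))\,s_t\ln(1/\rho)$.*
- *(b) If $t\le(\rho-\varepsilon)d$ and $s_t\to\infty$, then $\ln(1/\Phi_t)=\Theta(s_t)$, and $s_t\le ke^{-\Omega(d)}$.*
- *(c) If $t\ge(\rho+\varepsilon)d$, then $\ln(1/\Phi_t)=\Theta(k)$.*

*The implied constants depend only on $\rho$ and $\varepsilon$.*

The behavior changes at $t=\rho d$, the expected number of approved members in a random committee for a ballot of length $d$. Long ballots weaken the levels below this point exponentially. The levels above it, including EJR+ itself, can still exclude all but an $e^{-\Omega(k)}$ fraction of the committees.

### 4.3 When Can Prevalence Be Approximated?

The algorithm of [BGP25, Section 3.4] draws uniformly random committees until it has seen $O(\varepsilon^{-2}\log(2/\delta))$ that satisfy JR. It then estimates JR-prevalence within $\varepsilon$, with failure probability at most $\delta$. Each accepted committee takes $1/\varphi_1$ draws in expectation. For $k=m/2$, Theorem 4.1 bounds this by $2^{O(s)}$, and $s$ can be read off the ballot lengths.

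**Theorem 4.5.** *Consider elections with $k=m/2$ whose ballots all have length at least $d=d(k)$.*

- *(a) If $d\ge\log_2k-\log_2\log_2k-O(1)$, the algorithm runs in expected polynomial time.*
- *(b) If $d\le\log_2k-\log_2\log_2k-\omega(1)$, its expected running time is superpolynomial on some of these elections.*
- *(c) If $d=\lceil(1-\gamma)\log_2k\rceil$ for a fixed $\gamma\in(0,1)$, approximating JR-prevalence within an additive error of $1/5$ is NP-hard.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can lower the required ballot length by a constant factor.

## 5 Conclusion

We showed that ballot lengths alone limit how restrictive JR can be, and that elections with forced candidates attain this limit asymptotically. For $k=m/2$, a single number $s$ governs the worst case of (i) the JR-fraction, (ii) the overlap of JR committees, and (iii) the cost of rejection sampling.

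Several questions remain. Theorem 4.4 does not cover $t=(\rho+o(1))d$, and we do not know the optimal constant in Theorem 4.1 for ballots of a fixed small length. It would also be interesting to see whether another algorithm works in the gap between parts (a) and (c) of Theorem 4.5.

## A Missing Proofs

### A.1 Missing Proofs for the Probabilistic Analysis

**Proof of Lemma 3.2.** Since $\mathcal B$ is closed under taking subsets, $S(B)\subseteq S(B')$ whenever $B\subseteq B'\in\mathcal B$.

Draw $B$ from the distribution of $W_q$ conditioned on $\mathcal B$. Independently, let $\xi=1$ with probability $q$, and $\xi=0$ otherwise. Set $X=B\cup S(B)$ if $\xi=1$, and $X=B$ if $\xi=0$. The left-hand side of the lemma is $\mathbb Ef(X)$.

We first claim that for every $c\in C$ and every nonincreasing function $\psi$ on subsets of $C-c$,
$$\mathbb E\big[(\mathbf 1_{c\in X}-q)\,\psi(X-c)\big]\le0.\tag{1}$$
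Condition on $B-c=D$, and note that $D\in\mathcal B$. There are two cases.

- Suppose $D+c\notin\mathcal B$. Then $B=D$ and $c\in S(B)$. Hence $c\in X$ exactly when $\xi=1$, which has probability $q$. The set $X-c$ for $\xi=1$ contains the one for $\xi=0$.
- Suppose $D+c\in\mathcal B$. Then $c$ lies in neither $S(D)$ nor $S(D+c)$. Condition also on $\xi$. Now $c\in X$ exactly when $B=D+c$, which has conditional probability $q$. Since $S(D)\subseteq S(D+c)$, the set $X-c$ for $B=D+c$ contains the one for $B=D$.

In both cases, the conditional expectation equals $q(1-q)(\psi(Y_1)-\psi(Y_0))$ for some $Y_0\subseteq Y_1$. This proves (1).

Now write $C=\{c_1,\dots,c_m\}$, and let $W'$ be a copy of $W_q$ that is independent of $X$. Let $Z_j$ agree with $X$ on $c_1,\dots,c_j$ and with $W'$ on all other elements. With $Y=Z_j-c_j=Z_{j-1}-c_j$, we have
$$f(Z_j)-f(Z_{j-1})=(\mathbf 1_{c_j\in X}-\mathbf 1_{c_j\in W'})\,f(c_j\mid Y).$$
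The event $c_j\in W'$ is independent of $(X,Y)$, so its indicator can be replaced by $q$ when taking expectations. For fixed $W'$, submodularity makes $f(c_j\mid Y)$ a nonincreasing function of $X-c_j$. Thus (1) gives $\mathbb Ef(Z_j)\le\mathbb Ef(Z_{j-1})$. Since $Z_0=W'$ and $Z_m=X$, the lemma follows. ∎

**Proof of Theorem 3.1.** For $W\subseteq C$, let $M(W)$ be the largest length $r$ of a sequence $c_1,\dots,c_r$ with
$$f(c_j\mid W\cup\{c_1,\dots,c_{j-1}\})\ge1\quad\text{for all }j\in[r].$$
We need to bound $\Pr[M(W_q)=0]$ from below. Let $g(W)=f(C)-f(W)$, so that $\mathbb Eg(W_q)=\mu$. We use three properties of $M$.

1. By submodularity, a sequence that is valid for $W$ is valid for every subset of $W$. Hence $M$ is nonincreasing.
2. By monotonicity, $M(W)\le g(W)$.
3. Every element $c$ of a valid sequence for $W$ has $f(c\mid W)\ge1$. It can therefore be prepended to any valid sequence for $W+c$, so $M(W+c)\le M(W)-1$.

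Fix $j\ge0$ and let $\mathcal B=\{W:M(W)\ge j+1\}$. By Property 1, this family is closed under taking subsets. Multiply the inequality of Lemma 3.2 by $\Pr[W_q\in\mathcal B]$, substitute $f=f(C)-g$, and add $\mathbb Eg(W_q)=\mu$. Writing $W=W_q$, we get
$$\mathbb E\big[g(W)\mathbf 1_{W\notin\mathcal B}\big]+q\,\mathbb E\big[f(S(W)\mid W)\mathbf 1_{W\in\mathcal B}\big]\le\mu\Pr[W\notin\mathcal B].\tag{2}$$
This also holds if $\mathcal B$ is empty.

If $M(W)=j+1$, then Property 3 shows that $S(W)$ contains all elements of a longest sequence. Thus $f(S(W)\mid W)\ge j+1$. For the other $W\in\mathcal B$, this quantity is nonnegative. With $p_i=\Pr[M(W_q)=i]$, Property 2 and (2) therefore give
$$\sum_{i\le j}i\,p_i+q(j+1)\,p_{j+1}\le\mu\sum_{i\le j}p_i.$$

Let $h(\theta)=\sum_ip_i\theta^i$. For $\theta\in[0,1)$, multiply the last inequality by $(1-\theta)\theta^j$ and sum over all $j\ge0$. This yields
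$$\big(q+(1-q)\theta\big)\,h'(\theta)\le\mu\,h(\theta).$$
Hence $h(\theta)\,(q+(1-q)\theta)^{-\mu/(1-q)}$ is nonincreasing on $[0,1]$. Its value at $1$ is $1$, so $p_0=h(0)\ge q^{\mu/(1-q)}$. ∎

**Proof of Corollary 3.3.** The function $f(W)=\frac kn\sum_iH_{\min(t,u_i(W))}$ is monotone and submodular, and $f(C)-\mathbb Ef(W_q)=\mu_t$. A witness at level $\ell\le t$ raises at least $\ell n/k$ of the summands by at least $1/\ell$ each. Its gain is thus at least one, and Theorem 3.1 gives the first claim. Since $\mu_1\le\mathbb EU(W_q)$, the first JR bound follows as well.

For the second JR bound, let $P$ be the set of ordered pairs $(i,j)\in N^2$ with $A_i\cap A_j\ne\emptyset$, allowing $i=j$. Define
$$f(W)=\Big(\frac kn\Big)^2\,\big|\{(i,j)\in P:(A_i\cup A_j)\cap W\ne\emptyset\}\big|.$$
This function is monotone and submodular. A JR witness has at least $n/k$ unrepresented supporters. Adding it covers all pairs of them, so its gain is at least one.

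The events $u_i(W_q)=0$ and $u_j(W_q)=0$ have covariance
$$(1-q)^{|A_i\cup A_j|}\big(1-(1-q)^{|A_i\cap A_j|}\big).$$
This is zero outside $P$ and at least $q(1-q)^{|A_i\cup A_j|}$ on $P$. Hence $f(C)-\mathbb Ef(W_q)\le\operatorname{Var}U(W_q)/q$, and Theorem 3.1 applies. ∎

### A.2 Missing Proofs for the Restrictiveness of JR

We use three simple facts.

**Changing the distribution.** A uniformly random set of size at most $k$ can be extended to a uniformly random committee. Since adding candidates preserves $t$-EJR+,
$$\varphi_t\ge\Pr[W_q\text{ satisfies }t\text{-EJR+}]-\Pr[\operatorname{Bin}(m,q)>k].\tag{3}$$

**Unrepresented voters.** A uniformly random $j$-set $W$ misses $A_i$ with probability at most $(1-j/m)^{|A_i|}$. Thus
$$\mathbb EU(W)\le\frac kn\sum_{i\in N}(1-j/m)^{|A_i|}.\tag{4}$$

**Repairs.** Adding a JR witness lowers $U$ by at least one. Hence every set $W$ has a *repair*: a set $R$ disjoint from $W$ such that $|R|\le U(W)$ and $W\cup R$ satisfies JR.

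**Proof of Theorem 4.1.** Suppose first that $s\le1$. A violation requires $U\ge1$. By (4), Markov's inequality, and the convexity of $x\mapsto\rho^x$, we get $\varphi_1\ge1-(1-\rho)s\ge\rho^s$.

Next, let $\eta_0>0$ be a sufficiently small absolute constant. If $\eta\ge\eta_0$, then $k\le s/\eta_0$. The claim follows from $\varphi_1\ge\binom mk^{-1}\ge(\rho/e)^k\ge\rho^{3k}$.

We may thus assume $s>1$ and $\eta<\eta_0$. Put
$$\delta=\eta^{1/4},\qquad q=(1-\delta)\rho,\qquad s'=\eta^{-2\delta}s,\qquad L=\ln(1/\rho).$$
Then $s'=(1+O(\eta^{1/5}))s\le2s$ and $k\delta^4\ge s/2$. Since $\rho\le1/2$, we have
$$\frac{1-q}{1-\rho}\le1+2\delta\rho\le(1-\rho)^{-2\delta}.$$
By the concavity of $x\mapsto x^{1-2\delta}$,
$$\frac kn\sum_{i\in N}(1-q)^{|A_i|}\le k\eta^{1-2\delta}=(1-\rho)s'.\tag{5}$$

*Case 1: $L\le1/\delta$.* By Corollary 3.3 and (5), the set $W_q$ satisfies JR with probability at least $q^{s'}\ge e^{-4s/\delta}$. The Chernoff bound gives
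$$\Pr[\operatorname{Bin}(m,q)>k]\le\big(e^{\delta}(1-\delta)\big)^k\le e^{-\delta^2k/2}\le e^{-s/(4\delta^2)}\le\delta\,q^{s'},$$
where the last step uses that $s>1$ and that $\delta$ is small. By (3), $\varphi_1\ge(1-\delta)q^{s'}$. As $L\ge\ln2$,
$$\ln(1/\varphi_1)\le s'(L+2\delta)+2\delta=(1+O(\eta^{1/5}))\,sL.$$

*Case 2: $L>1/\delta$.* Let $b=\lfloor\delta k\rfloor$ and $r=(1+\delta)s'$. From $k\delta^4\ge s/2>1/2$, we get $b\ge\delta k/2$ and $r\le b/2$.

Draw a random committee in two stages: first a set $W$ of $k-b$ candidates, and then $b$ more. By (4) and (5), $\mathbb EU(W)\le s'$. So with probability at least $\delta/(1+\delta)\ge\delta/2$, the set $W$ has a repair of size at most $r$. The second stage contains this repair with probability at least $(b/(2m))^r\ge(\delta\rho/4)^r$. Hence
$$\ln(1/\varphi_1)\le r\big(L+\ln(4/\delta)\big)+\ln(2/\delta).$$
This is $(1+O(\eta^{1/5}))sL$, because $\ln(4/\delta)/L\le\delta\ln(4/\delta)=O(\eta^{1/5})$. ∎

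**Proof of Proposition 4.2.** Hoeffding's inequality gives
$$s_t\le k\,e^{-2\varepsilon^2(d-1)}.\tag{6}$$
As $s_t\to\infty$, it follows that $d=O(\log m)$ and $d(s_t+d)/m\to0$.

For an integer $r\le s_t$ chosen below, split $C$ into $r$ *hubs* and a *pool* of $m-r\ge k$ candidates. Let $p$ be the probability that a uniformly random $(d-1)$-subset of the pool has fewer than $t$ elements in a fixed $k$-subset of the pool.

Draw the $d-1$ elements one at a time. Each pattern of $j$ hits and $d-1-j$ misses has probability at least
$$\Big(\frac{k-d}m\Big)^j\Big(\frac{m-r-k-d}m\Big)^{d-1-j}\ge(1-o(1))\,\rho^j(1-\rho)^{d-1-j},$$
uniformly in $j$ and $r\le s_t$. Thus $p\ge(1-o(1))\,ts_t/k$. We can therefore choose $r=(1-o(1))s_t$ such that
$$p-m^{-2}\ge rt/k.$$

Now draw a list of $m^5$ independent random $(d-1)$-subsets of the pool. Fix a $k$-subset $K$ of the pool. By Hoeffding's inequality, except with probability $e^{-2m}$, at least an $rt/k$ fraction of the list has fewer than $t$ elements in $K$. There are at most $2^m$ choices of $K$, so some list has this property for all of them.

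Fix such a list. For every hub $c$ and every entry $D$ of the list, create a voter with ballot $D+c$. Then $n=rm^5\le m^6$.

Suppose a committee $W$ omits a hub $c$. Its members in the pool lie in some $k$-subset $K$ of the pool. Hence at least $(rt/k)m^5=tn/k$ supporters of $c$ approve fewer than $t$ members of $W$, and $W$ violates $t$-EJR+. All $r$ hubs are therefore forced, and $\varphi_t\le\prod_{j=0}^{r-1}\frac{k-j}{m-j}\le\rho^r$. ∎

**Proof of Proposition 4.3.** If $\eta\ge\eta_0$, the trivial bound $k\le s/\eta_0$ suffices. Otherwise, define $\delta$ and $s'$ as in the proof of Theorem 4.1, and let $b=\lfloor\delta k\rfloor$. Inequality (5) did not use $s>1$, and $s'=2k\eta^{1-2\delta}\le\delta k$.

Partition $C$ uniformly at random into halves $C_1$ and $C_2$, and choose a random $(k-b)$-subset $W_j$ of each $C_j$. By (4) and (5), some outcome has $U(W_1)+U(W_2)\le s'$. The repairs $R_1$ and $R_2$ then have size at most $b$ each.

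Fill $W_j\cup R_j$ up to size $k$ with members of $C_j$. Both resulting committees satisfy JR. Their intersection lies in $R_1\cup R_2$, which has at most $s'$ elements. ∎

### A.3 Missing Proofs for Higher Levels of EJR+

**Proof of Theorem 4.4.** *Parts (a) and (b).* Proposition 4.2 gives the upper bounds on $\Phi_t$, and (6) gives the bound on $s_t$. It remains to bound $\Phi_t$ from below.

Let $b_j=\Pr[\operatorname{Bin}(d,\rho)=j]$. For $1\le j<t$,
$$\frac{b_{j-1}}{b_j}=\frac{j(1-\rho)}{(d-j+1)\rho}\le\lambda:=\frac{t(1-\rho)}{(d-t)\rho}.$$
Here $\lambda=o(1)$ in (a), and $\lambda\le1-\Omega(1)$ in (b).

For $0\le i<t$, we have $1/(t-i)\le(i+1)/t$. Hence $H_t-H_{t-1-j}\le\binom{j+2}2/t$ for $0\le j<t$, and
$$\sum_{j<t}b_j(H_t-H_j)\le\frac{b_{t-1}}t\sum_{j\ge0}\binom{j+2}2\lambda^j=\frac{b_{t-1}}{t(1-\lambda)^3}.$$
Moreover, $b_{t-1}=\frac{(1-\rho)d}{d-t+1}\Pr[\operatorname{Bin}(d-1,\rho)=t-1]$. Together, these give
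$$\frac k{1-\rho}\sum_{j<t}b_j(H_t-H_j)\le\kappa s_t,\qquad \kappa=\frac d{(d-t)(1-\lambda)^3}.$$
The factor $\kappa$ is $1+o(1)$ in (a) and $O(1)$ in (b).

Let $q=\rho-d^{-2}$. For every $j$,
$$\Pr[\operatorname{Bin}(d,q)=j]\le\Big(\frac{1-q}{1-\rho}\Big)^db_j=(1+o(1))\,b_j.$$
In an election with ballots of length at least $d$, each $u_i(W_q)$ stochastically dominates $\operatorname{Bin}(d,q)$. Hence $\mu_t/(1-q)\le(1+o(1))\kappa s_t$. Corollary 3.3, inequality (3), and Hoeffding's inequality give
$$\varphi_t\ge\rho^{(1+o(1))\kappa s_t}-e^{-2m/d^4}.$$
By (6), $m/d^4=\omega(s_t)$, so the subtracted term is negligible compared with the first. This proves (a) and (b).

*Part (c).* An EJR+ committee exists, so $\Phi_t\ge2^{-m}=e^{-O(k)}$.

For the other direction, take $n=\lfloor k/t\rfloor$ voters with disjoint ballots of length $d$. These ballots fit, because $nd\le kd/t\le m$. Since $tn/k\le1$ and $t\le d$, a $t$-EJR+ committee must contain at least $t$ candidates from each ballot. It thus contains at least $(\rho+\varepsilon)nd$ of the $nd$ approved candidates. Hoeffding's inequality and $nd\ge nt\ge k/2$ give $\varphi_t\le e^{-\varepsilon^2k}$. ∎

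### A.4 Missing Proofs for Approximating Prevalence

**Proof of Theorem 4.5.** *Part (a).* We have $s\le k2^{1-d}=O(\log k)$. By Theorem 4.1, $1/\varphi_1=k^{O(1)}$.

*Part (b).* Replace $d$ by $\max\{d,\lceil\frac12\log_2k\rceil\}$, which preserves the hypothesis. Now $d\to\infty$ and $s_1=\omega(\log k)$. Proposition 4.2 gives elections of polynomial size with $1/\varphi_1=k^{\omega(1)}$.

*Part (c).* We reduce from Independent Set. Let $G$ be a graph with $\nu$ vertices and independence number $\alpha$. We must decide whether $\alpha\ge a$ for a given $a\in[\nu]$. We may assume that $\nu$ is large.

Put $b=\nu+10$. To obtain a graph $G'$, replace each vertex by $2b$ copies, and join two copies whenever their originals are adjacent. Then add an independent set $Z$ of $(2a-1)b$ vertices, each adjacent to all copies. Fix $z\in Z$.

The number $I$ of independent sets avoiding $Z$ satisfies $2^{2b\alpha}\le I\le2^{\nu+2b\alpha}$. Every other independent set is contained in $Z$. A uniformly random independent set thus contains $z$ with probability
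$$\frac{2^{|Z|-1}}{I+2^{|Z|}-1}.$$
This is at most $0.001$ if $\alpha\ge a$, and at least $0.499$ otherwise. So a uniformly random vertex cover contains $z$ with probability at least $0.999$ in the first case, and at most $0.501$ in the second.

Let $V$ be the vertex set of $G'$, let $v=|V|$, and set $k=v^{\lceil4/\gamma\rceil}$. The candidates are $V$ together with $2k-v$ further candidates. Among the latter, fix $\lfloor k/d\rfloor$ disjoint *blocks* of size $d$. For each edge and each block, create a voter who approves both endpoints and the whole block. The election has polynomial size, all ballots have length $d+2$, and $n/k\le v^2$.

Let $W$ be a uniformly random committee. If $W\cap V$ is a vertex cover, then all voters are represented and $W$ satisfies JR. If $W$ misses an edge and at least $v^2$ blocks, then an endpoint of that edge witnesses a JR violation.

The number of blocks missed by $W_{1/2}$ is binomial with mean
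$$\lfloor k/d\rfloor\,2^{-d}\ge\frac{k^\gamma}{4d}\ge v^3.$$
Since $\Pr[|W_{1/2}|=k]\ge1/(m+1)$, the Chernoff bound shows that $W$ misses fewer than $v^2$ blocks with probability at most $(m+1)e^{-v^3/8}=o(2^{-v})$.

Finally, for every $T\subseteq V$ we have $\Pr[W\cap V=T]=(1+O(v^2/k))\,2^{-v}$, and $G'$ has at least one vertex cover. Conditioned on JR, the set $W\cap V$ is therefore within total variation distance $o(1)$ of a uniformly random vertex cover. The JR-prevalence of $z$ is at least $0.99$ if $\alpha\ge a$, and at most $0.51$ otherwise. An estimate with additive error $1/5$ distinguishes the two cases. ∎
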